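# Likelihood Arrays Attain the Exact Trade-off Between Accuracy, Leakage and Detectability of Generated Text in Random Markov Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot detection asks whether a text came from a generator whose probabilities and samples are unavailable. Likelihood arrays, which score each token under nested context windows, perform well in supervised detection experiments. What they guarantee against a generator built to evade them is unknown, as is the best weighting of context lengths. We answer both questions for random Markov languages with a known short-range law and small Gaussian long-range effects. The generator and the scoring model learn from independent corpora. The scorer sees every context often but has barely learned the relevant effects, and the tested text is too short to repeat a context. Over all generators with a given loss, or a given leakage about their training corpus, we determine the exact asymptotic minimax ROC curve, with errors averaged over the language. An explicit first-order array contrast, combined with a typicality check, attains it. Under power-law effects in a specified range, the critical text length is $(N\varepsilon)^{(1+\beta)/(1-\beta)}/m$, where $N$ and $m$ are the corpus sizes, $\varepsilon$ is the loss or leakage per token, and $\beta$ is the learning-curve exponent. At that length, the scorer's full-context log-likelihood has AUC tending to $1/2$ against the least favorable generator.

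## 1 Introduction

We study a contest between a text generator and a detector. The generator learns from $N$ tokens of human writing and produces a text of length $T$. The detector holds a scoring model trained on $m$ other human tokens and must decide whether the text is human. It cannot query the generator. The generator knows how the detector works but cannot see the scoring model or its data.

Sun and Cai (2026) showed that a scoring model becomes much more informative when each token is evaluated under several truncated contexts. Their likelihood-array regression detects generated text with scorers distinct from the generator. In those experiments, shorter contexts add information to the full context, and second-order features add almost nothing to a first-order functional. Their theory concerns estimation within a logistic model for the array. It does not say why the array should separate the two classes, or whether a better generator could remove the separation.

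A guarantee of that kind faces three difficulties. First, a generator that copies a passage from its corpus is undetectable, so some budget on the generator is necessary. Second, within the budget the generator is arbitrary and may choose its contexts and tokens to inflate the detector's score. Third, the scorer's prediction error can be much larger than the generator's error that it is supposed to reveal.

In this paper we solve the contest for a class of random Markov languages under either of two budgets. The *loss* budget bounds the log-likelihood ratio between the generator and the true language on the generated text. The *leakage* budget bounds the evidence that the text carries about the training corpus. For each budget we compute a number $\Delta$ such that the minimax power at false-positive rate $\alpha$ is

$$\Phi\{\Phi^{-1}(\alpha)+\Delta\}+o(1),$$

where $\Phi$ is the standard normal distribution function. The result assumes a known short-range law, small long-range effects, a weak scorer whose corpus covers every context, and short texts (Assumptions 1–3).

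The optimal score is the full-context likelihood ratio minus a weighted combination of truncated-context ratios. The least favorable generator is an interpolated $n$-gram model with the same weights. No other use of the scorer's corpus, including higher-order array features, improves the guarantee. When the effects span many context lengths, the full-context log-likelihood is no better than guessing against this generator.

The mechanism is that a generator within either budget must smooth the long-range effects that it has estimated poorly. Its text therefore expresses those effects less strongly than human text does. A weak scorer knows very little about each effect, but its errors are independent of the generator's, and the array isolates the context lengths at which the deficit can be measured.

Section 2 reviews earlier work. Section 3 defines the model and the detector. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplement.

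## 2 Related Work

### 2.1 Detection and its limits

Zero-shot detectors use likelihood curvature or comparisons between models (Mitchell et al., 2023; Hans et al., 2024). Sun and Cai (2026) introduced the likelihood array, and Tang et al. (2026) proposed a zero-shot contrast between a full and a short context. The idea of contrasting context lengths is taken from this line of work.

Varshney et al. (2020), Sadasivan et al. (2023) and Chakraborty et al. (2023) express detectability through a divergence between given human and machine distributions. Radvand et al. (2025) prove error bounds using the probabilities or samples of a candidate generator. Zhou et al. (2026) calibrate a detector trained on labeled texts, and Li et al. (2026) study error exponents under contamination. Ponde et al. (2026) show how rewriting learned from human samples moves machine text toward the human distribution. These works do not determine the best guarantee over all learning algorithms for a detector that has only a smaller human corpus.

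### 2.2 Testing, tracing and shrinkage

Likelihood-free hypothesis testing uses samples from both classes (Gerber and Polyanskiy, 2024). Sample amplification asks a learner to fool a verifier who knows the distribution (Axelrod et al., 2020). A conflict between accuracy and realism appears in the perception–distortion trade-off of Blau and Michaeli (2018).

Our attainment proof combines two changes of measure. The first is an exponential form of the fingerprinting and score-attack identities (Dwork et al., 2015; Cai et al., 2023). The second is related to the information-constrained Fisher bounds of Barnes and Özgür (2021). Tracing results show that accurate learners reveal their data (Voitovych et al., 2025). Here the same circle of ideas shows that a text revealing little about its data is recognizable as generated.

The prior is a Gaussian analogue of hierarchical language models (MacKay and Peto, 1995), and the interpolation is that of Jelinek and Mercer (1980). The quadratic extremal problem for the weights is of the kind familiar from sharp nonparametric testing (Ingster and Suslina, 2003).

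## 3 The Likelihood-Array Contrast

### 3.1 Random languages

Let the vocabulary have $V\ge2$ tokens, and let $1\le J<K$. A *context* $u$ is a string of $K$ tokens. Its *stem* consists of its last $J$ tokens. A *window* $w=(u,x)$ is a context followed by a token.

The short-range law $p_0(x\mid u)$ is strictly positive and depends on $u$ only through its stem. Write $\pi$ for the stationary probability of a string under $p_0$. Define

$$\mathcal H=\Big\{h:\sum_xp_0(x\mid u)h(u,x)=0\text{ for all }u\Big\},\qquad \langle h,h'\rangle=\sum_w\pi(w)h(w)h'(w).$$

For $h\in\mathcal H$ with $h>-1$, the law $P_h$ draws $K$ initial tokens from $\pi$ and each later token from $p_0(x\mid u)\{1+h(u,x)\}$. Lengths count only the later tokens. A text of length $T$ thus has windows $w_1,\dots,w_T$.

Let $E_k$ be the orthogonal projection onto the functions that use only the last $k$ context tokens. For $k\ge J$ it is a conditional expectation under $\pi$. The projection $\Pi_k=E_k-E_{k-1}$ isolates the effects that first appear at context length $k$. Its rank is

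$$d_k=(V-1)^2V^{k-1}.$$

Sums over $k$ run over $J<k\le K$ unless indicated otherwise. Given variances $\lambda_k>0$, the human language is $P_f$, where

$$\theta\sim N(0,\Lambda),\qquad \Lambda=\sum_k\lambda_k\Pi_k,\qquad f=\Psi(\theta).$$

Here $\Psi$ is the nearest-point projection in $\mathcal H$ onto $\{\|h\|_\infty\le\delta\}$, for a small $\delta$. It keeps probabilities positive and will be inactive with overwhelming probability.

Given $\theta$, the generator's corpus $D$ of length $N$, the scorer's corpus $D'$ of length $m$, and a human text of length $T$ are independent draws from $P_f$. Both parties know $p_0$, the $\lambda_k$ and the sample sizes. Neither knows $\theta$. All error probabilities average over $\theta$ and the corpora.

### 3.2 Generators and their budgets

A generator is any Markov kernel $Q(x\mid D)$ from corpora to texts. It need not be autoregressive or efficient, and it may include rewriting or rejection sampling. We consider sequences of problems with $N\to\infty$. The budget condition on the generated text $X$ is

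$$\Pr\Big\{\log\frac{Q(X\mid D)}{R_\theta(X)}>(1+\eta)T\varepsilon\Big\}\to0\quad\text{for every }\eta>0.\tag{1}$$

* The **loss class** $\mathcal G_1(\varepsilon)$ contains the generators satisfying (1) with $R_\theta=P_f$. This is an in-probability bound on the reverse Kullback–Leibler loss per token.
* The **leakage class** $\mathcal G_0(\varepsilon)$ contains those satisfying (1) for some law $R_\theta$ that depends on the language but not on $D$.

The second class contains the first and imposes no requirement of quality. When $R_\theta=\mathbb E\{Q(\cdot\mid D)\mid\theta\}$, the ratio in (1) is the likelihood ratio for a corpus-level membership test: was $X$ generated from $D$ or from an independent corpus?

### 3.3 The scoring model and its array

Let $\phi(w)\in\mathcal H$ represent evaluation at $w$, so that $\langle h,\phi(w)\rangle=h(w)$. Put $\zeta=1/\log N$.

Given a corpus of length $n$, draw independent Poisson numbers $n_u$ with means $(1-\zeta)n\pi(u)$. Retain the windows at the first $n_u$ visits to each context $u$, or at all visits if there are fewer. This discards a vanishing fraction of the data and removes the dependence among counts. Set

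$$\tilde f_n=\frac1{(1-\zeta)n}\sum_{\text{retained }w}\phi(w).$$

The scorer shrinks the estimate from $D'$ at each context length. For $J\le k\le K$, its prediction from $k$ context tokens is

$$q_k=p_0\Big\{1+\Psi\Big(\sum_{J<j\le k}\rho_j\Pi_j\tilde f_m\Big)\Big\},\qquad \rho_j=\frac{m\lambda_j}{1+m\lambda_j}.$$

The likelihood array has entries $\ell_k(t)=\log q_k(w_t)$. We use the single channel

$$r_k(t)=\exp\{\ell_k(t)-\ell_J(t)\}.$$

It is the exponentiated context contrast of Sun and Cai, with the $J$-token prediction as the baseline.

### 3.4 Context weights and the detector

Let $b\in\{0,1\}$ index the budget. Put $g_k=\rho_k\lambda_k$, the variance per direction that the scorer explains at length $k$. For a parameter $\gamma>0$, define

$$s_k=\frac{\gamma g_k+bN\lambda_k}{1+\gamma g_k+bN\lambda_k},\tag{2}$$

$$\varepsilon=\frac12\sum_kd_k\Big\{\frac{s_k^2}N+b(1-s_k)^2\lambda_k\Big\},\qquad \Delta^2=T\sum_kd_k(1-s_k)^2g_k.\tag{3}$$

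The weights (2) minimize the expression for $\Delta^2$ subject to the expression for $\varepsilon$. Varying $\gamma$ traces the trade-off between them.

With $s_J=1$ and $s_{K+1}=0$, the array contrast is

$$A(X)=\sum_{t=1}^T\Big\{r_K(t)-\sum_{k=J}^K(s_k-s_{k+1})\,r_k(t)\Big\}.\tag{4}$$

It is additive over cells and hence first order. If the $\lambda_k$ decrease, the coefficients $s_k-s_{k+1}$ form a probability distribution over context lengths.

Call a text *typical* if its $T$ stems are distinct and, for every $k$,

$$\Big|\sum_t\|\Pi_k\phi(w_t)\|^2-Td_k\Big|\le\zeta Td_k .$$

This check uses only $p_0$. For uniform $p_0$ it reduces to the absence of repeated stems.

The detector declares a text generated if it is not typical or if

$$A(X)<\mu_H+\Delta\,\Phi^{-1}(\alpha),\qquad \mu_H=T\sum_kd_k(1-s_k)g_k.\tag{5}$$

Finally, let $Q^*$ be the generator that computes $h=\Psi(\sum_ks_k\Pi_k\tilde f_N)$ from $D$ and samples from $P_h$.

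## 4 Theoretical Analysis

### 4.1 Assumptions

All quantities may depend on $N$. Write $x\ll y$ if $x\le N^{-c}y$ for some fixed $c>0$ and all large $N$. Define $\kappa$ by $\min_w\pi(w)=1/(\kappa V^{K+1})$, and let $p_{\max}=\max p_0(x\mid u)$.

**Assumption 1 (Small effects and mixing).** We have $\kappa\sum_kd_k\lambda_k\ll\delta^2\ll1$. For some $\tau\le(\log N)^{O(1)}$, the $\tau$-step transition probability under $p_0$ from any context to any context $u'$ lies within a factor $1\pm\delta$ of $\pi(u')$.

**Assumption 2 (Sample sizes).** We have $m\le N$, $\kappa V^{K+1}/m\ll\delta^2$, $\kappa\ll T$ and $T^2p_{\max}^J\to0$.

Thus both corpora contain every window many times, while a single human text rarely repeats a stem.

**Assumption 3 (Operating point).** We have $\Delta\asymp1$, $T\varepsilon\to\infty$, $T\varepsilon=O(\gamma/N)$, and

$$T\sum_kd_k(1-s_k)^2g_k\rho_k\to0.\tag{6}$$

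The condition on $\Delta$ selects the lengths at which the ROC curve is nontrivial. The condition on $\gamma$ excludes the endpoint $\gamma=0$ of the trade-off. Condition (6) says that the scorer is weak: $\rho_k$ is small at the context lengths that contribute to $\Delta$. Section 4.4 verifies all three assumptions for power-law effects.

### 4.2 The minimax ROC curve

Fix $\alpha\in(0,1)$ and $b\in\{0,1\}$. A false positive is a human text declared generated.

**Theorem 1 (Bound for all detectors).** *Under Assumptions 1–3, $Q^*\in\mathcal G_b(\varepsilon)$. Any test based on $(X,D')$ with false-positive probability at most $\alpha+o(1)$ has power at most*

$$\Phi\{\Phi^{-1}(\alpha)+\Delta\}+o(1)$$

*against $Q^*$. The bound still holds if the test also receives $n_0$ labeled human texts and $n_0$ texts from the same trained generator, provided that $n_0^2T^2p_{\max}^J\to0$.*

The next result is the main theorem. One detector achieves this power against the whole class.

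**Theorem 2 (Attainment by the array contrast).** *Under Assumptions 1–3, the detector (5) has false-positive probability $\alpha+o(1)$. Against every generator in $\mathcal G_b(\varepsilon)$, its power is at least*

$$\Phi\{\Phi^{-1}(\alpha)+\Delta\}-o(1).$$

The proof first shows that a text can align with the language only by aligning with the sampling noise in the generator's corpus. It then shows that such alignment uses up the budget. The weights (2) make both inequalities tight at $Q^*$.

Together, the theorems give the minimax ROC curve. Integrating over $\alpha$, with atypical texts ranked as most suspicious, gives the minimax AUC

$$\Phi(\Delta/\sqrt2)+o(1).$$

For $b=0$, this also links detection to membership inference. A generator that holds the detector's power a fixed amount below the curve must, with nonvanishing probability, put more than $T\varepsilon$ nats of evidence about its corpus into the text.

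### 4.3 Full-context scores

The scorer's full-context prediction can be dominated by effects that the generator has already learned. The next condition describes this situation.

**Theorem 3 (Failure of full-context scores).** *Suppose that Assumptions 1–3 hold and that, for some $k_1$,*

$$T\sum_{k\le k_1}d_k(1-s_k)^2g_k\to0,\qquad \sum_{k>k_1}d_kg_k=o\Big(\sum_kd_kg_k\Big).\tag{7}$$

*Let $\psi$ satisfy $c|\ell-\ell'|\le|\psi(w,\ell)-\psi(w,\ell')|\le c^{-1}|\ell-\ell'|$ for a fixed $c>0$. For every threshold $y(X)$ depending only on the text, the probability that*

$$\sum_t\psi\{w_t,\ell_K(t)\}\le y(X)$$

*differs by $o(1)$ between human text and text from $Q^*$.*

In particular, the full-context log-likelihood and its contrast with $p_0$ both have AUC tending to $1/2$. The array of the same scorer is minimax.

### 4.4 Power-law effects

**Proposition 1 (Scaling law).** *Fix $V$ and $\beta\in(0,1/3)$, and let $\lambda_k=d_k^{-1/(1-\beta)}$. Choose $d_*\ge N^{1-\beta}$ and put*

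$$\gamma=\frac{d_*^{2/(1-\beta)}}m,\qquad T_*=\frac{d_*^{(1+\beta)/(1-\beta)}}m.$$

*Suppose that $T_*^2\ll V^J\ll d_*\ll V^K\ll m\ll N$. Let $p_0$ be a fixed finite-order chain whose transition probabilities are sufficiently close to $1/V$, and let $\delta=N^{-c}$ for sufficiently small $c>0$. Then, for both budgets,*

$$\varepsilon\asymp\frac{d_*}N,\qquad \Delta^2\asymp\frac T{T_*}\asymp\frac{Tm}{(N\varepsilon)^{(1+\beta)/(1-\beta)}}.$$

*Assumptions 1–3 and condition (7) hold when $T\asymp T_*$.*

The choice $d_*=N^{1-\beta}$ gives $\varepsilon\asymp N^{-\beta}$. This is the order of $\sum_kd_k\lambda_k/(1+N\lambda_k)$, the Bayes risk in the corresponding Gaussian sequence model.

For example, take $\beta=1/5$, $d_*=N^{0.8}$, $m=N^{0.9}$, $V^J\asymp N^{0.7}$ and $V^K\asymp N^{0.85}$. A scorer with a vanishing fraction of the generator's data then has nontrivial guaranteed power at length $N^{0.3}$.

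Within the range of the proposition, holding $\Delta$ fixed as the text grows costs the generator

$$\varepsilon\asymp\frac{(Tm)^{(1-\beta)/(1+\beta)}}N$$

per token, whether the cost is measured as loss or as leakage.

## 5 Discussion

In this model, an independent weak scorer suffices for detection, truncated contexts supply the signal, and a first-order contrast is optimal. These conclusions parallel the detection experiments of Sun and Cai. They do not establish that the same mechanism drives those experiments. Deployed models share training data and use decoding rules that may exceed our budgets. Indeed, Tang et al. (2026) find larger centered context gains in current generated text, whereas our least favorable generator shows a deficit.

The independence and secrecy of the scorer's corpus are essential to the proof. The finite order, the coverage of all contexts, the Gaussian prior and the knowledge of $p_0$ and $\lambda_k$ are further restrictions. Extending the result to overlapping corpora, unknown variances or neural scorers remains open.

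---

# Supplementary Material

## S1 Proofs

### S1.1 Notation and preliminary bounds

A quantity is *negligible* if it is $O(N^{-c})$ for every $c$. Write $\pi_{\min}=\min_w\pi(w)$. By Assumption 2, the number of windows, $1/\pi_{\min}$ and $T$ are at most $N$ for large $N$, and $K=O(\log N)$. Union bounds over these sets preserve negligibility. Changing a variable with polynomially bounded moments on an event of negligible probability changes its moments negligibly.

Let $\mathcal H_+$ be the range of $\Lambda$, and define

$$S=\sum_ks_k\Pi_k,\qquad \Omega=\sum_k(1-s_k)\Pi_k,\qquad W=\sum_k(1-s_k)\rho_k\Pi_k.$$

Each $\Pi_k$ acts separately on the windows sharing a stem. Hence the restrictions of $\theta$ to different stems are independent. The map $\Psi$ acts separately on each context, and it is odd and 1-Lipschitz. Also $\|\Pi_kv\|_\infty\le2\|v\|_\infty$.

Every string of $k+1$ tokens has stationary probability at least $1/(\kappa V^{k+1})$, and $V^{k+1}\le4d_k$. Therefore

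$$\|\Pi_k\phi(w)\|^2\le4\kappa d_k,\qquad \|\phi(w)\|^2\le\pi_{\min}^{-1},\qquad \sum_w\pi(w)\|\Pi_k\phi(w)\|^2=d_k.\tag{S1}$$

Let $\mathcal T$ be the set of typical texts. Write $\phi_t=\phi(w_t)$ and $C=\sum_t\phi_t$. On $\mathcal T$, the vectors $\Pi_k\phi_t$ have disjoint supports. For any $M=\sum_ka_k\Pi_k$ with $a_k\ge0$, it follows that

$$\langle C,MC\rangle=\sum_t\langle\phi_t,M\phi_t\rangle=\{1+O(\zeta)\}\,T\sum_kd_ka_k.\tag{S2}$$

**Lemma S1 (Additive functionals).** *Let $\|h\|_\infty\le\delta$, and let $y$ be a function on windows with values in $[0,B]$ and $\pi$-mean $\bar y$. For every sufficiently small fixed $c>0$, a string of length $n$ from $P_h$ satisfies*

$$\Big|\sum_{t\le n}y(w_t)-n\bar y\Big|\le N^{-c}n\bar y+N^{3c}B$$

*except with negligible probability, uniformly in $h$, $y$ and $n$.*

*Proof.* Split the positions into residue classes modulo $\tau+1$. Over $\tau+1$ steps, path probabilities under $P_h$ and $P_0$ differ by a factor $1+O(\tau\delta)$. By Assumption 1 and the stationary start, each window has conditional law $\{1+O(\tau\delta)\}\pi$ given the earlier windows of its class. For $0<\eta<1$, this gives

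$$\mathbb E\{e^{\pm\eta y(w_t)/B}\mid\text{earlier windows of the class}\}\le\exp\big[\{\pm\eta+O(\eta\tau\delta+\eta^2)\}\bar y/B\big].$$

By Chernoff's bound, the sum over a class of size $n'$ differs from $n'\bar y$ by at most $O(\tau\delta+\eta)n'\bar y+BN^c/\eta$, except with probability $2e^{-N^c}$. Take $\eta$ to be a small multiple of $N^{-c}$ and sum over the classes. ∎

**Lemma S2 (Short texts).** *Let $\|h\|_\infty,\|h'\|_\infty\le\delta$ and $\sigma^2=T\|h-h'\|^2$.*

*(a) $P_h(\mathcal T)\to1$ uniformly in $h$.*

*(b) Under $P_h$,*

$$\log\frac{P_h(X)}{P_{h'}(X)}=\{1+o_P(1)\}\frac{\sigma^2}2+O_P(\sigma)+o_P(1).$$

*If $\sigma\to\sigma_0<\infty$, this variable converges in law to $N(\sigma_0^2/2,\sigma_0^2)$.*

*(c) If $h-h'$ is random with independent restrictions to different stems, then $\operatorname{Var}(\sigma^2)=o(1)\,\mathbb E\sigma^2$.*

*Proof.* (a) For the stems at two given positions to agree, each of $J$ successive tokens must equal a token determined by its past. This has probability at most $\{(1+\delta)p_{\max}\}^J$. Since $J\delta\to0$, a union bound excludes repeated stems. The other conditions follow from Lemma S1, (S1) and $\kappa\ll T$.

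(b) Put $y(u)=\sum_xp_0(x\mid u)(h-h')^2(u,x)\le4\delta^2$. At context $u$, the log-likelihood increment is $O(\delta)$. Its conditional mean is $\{1+O(\delta)\}y(u)/2$, and its conditional variance is $\{1+O(\delta)\}y(u)$. By Lemma S1, the sum of $y$ along the text is $\{1+o(1)\}\sigma^2+o(1)$ except with negligible probability. Chebyshev's inequality and the martingale central limit theorem give the two claims.

(c) The variable $\sigma^2$ is a sum over stems of independent nonnegative terms. Each is at most $4\delta^2Tp_{\max}^J=o(1)$. ∎

### S1.2 Independent counts

We use the standard successor representation of a Markov chain (Billingsley, 1961). For each corpus and each context $u$, draw an infinite i.i.d. list of tokens from the true transition law at $u$. The corpus reads the next unused entry at each visit to $u$.

By Lemma S1, a corpus of length $n\in\{m,N\}$ contains each window $w$ between $(1-\zeta/2)n\pi(w)$ and $(1+\zeta/2)n\pi(w)$ times, except with negligible probability. Poisson tails give $n_u\le(1-\zeta/2)n\pi(u)$ with the same exception. We may therefore compute $\tilde f_n$ from the first $n_u$ entries of each list, which changes it only on an event of negligible probability.

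Given $\theta$, the retained window counts are then independent Poisson variables with means $(1-\zeta)n\pi(w)\{1+f(w)\}$. Put $e_n=\tilde f_n-f$. Uniformly in $v\in\mathcal H$,

$$\mathbb E(\langle v,e_n\rangle\mid\theta)=0,\qquad \operatorname{Var}(\langle v,e_n\rangle\mid\theta)=\{1+o(1)\}\|v\|^2/n.\tag{S3}$$

The coefficient of each count is $O\{\|v\|/(n\sqrt{\pi_{\min}})\}$. Relative to the standard deviation, this is $O\{(n\pi_{\min})^{-1/2}\}\ll\delta$. Hence $\langle v,e_n\rangle$ is asymptotically normal given $\theta$, uniformly in $v\ne0$ and $\theta$, and its fourth moment is $O(\|v\|^4/n^2)$.

Gaussian tails, Bernstein's inequality and (S1) give

$$\|\theta\|_\infty,\ \|e_m\|_\infty,\ \|e_N\|_\infty\le\frac\delta{4K}$$

except with negligible probability. Let $\mathcal E$ be the event on which these bounds and the preceding count bounds hold. On $\mathcal E$, every application of $\Psi$ in Section 3 is the identity.

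Let $\mathcal C$ consist of the initial tokens of $D'$, its Poisson numbers $n_u$, and the first $\max\{n_u,\lfloor(1+\zeta)m\pi(u)\rfloor\}$ entries of each of its lists. Then $\mathcal C$ determines $\tilde f_m$, and it determines $D'$ on $\mathcal E$. The restrictions of $\theta$, together with the lists and Poisson numbers of both corpora, are independent across stems.

**Lemma S3 (Information in the scorer's corpus).** *Let $\bar\theta=\mathbb E(\theta\mid\mathcal C)$. Uniformly in $v\in\mathcal H_+$,*

$$\mathbb E\langle v,\bar\theta\rangle^2\le\{1+o(1)\}\sum_kg_k\|\Pi_kv\|^2.$$

*Proof.* One list entry at $u$ has Fisher information $\sum_xp_0(\partial_z\Psi)^2/(1+f)$ in direction $z\in\mathcal H_+$. The expected number of entries is $\{1+o(1)\}m\pi(u)$, and $\|\partial_z\Psi\|\le\|z\|$ almost everywhere. The information in $\mathcal C$ is thus at most $m_+\|z\|^2$, where $m_+=\{1+o(1)\}m$.

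We apply the van Trees argument (Gill and Levit, 1995). Integrating by parts against the joint density of $(\theta,\mathcal C)$ and using Cauchy–Schwarz gives

$$\mathbb E\langle v,\theta-\bar\theta\rangle^2\ge\frac{\langle v,z\rangle^2}{\langle z,(\Lambda^{-1}+m_+)z\rangle}.$$

Take $z=(\Lambda^{-1}+m_+)^{-1}v$ and subtract from $\mathbb E\langle v,\theta\rangle^2$. The resulting coefficient at level $k$ is $m_+\lambda_k^2/(1+m_+\lambda_k)=\{1+o(1)\}g_k$. ∎

### S1.3 Proof of Theorem 1

*Step 1: the generator meets its budget.* Let $h=\Psi(S\tilde f_N)$. Take $R_\theta=P_{h'}$, where $h'=f$ if $b=1$ and $h'=\Psi(S\theta)$ if $b=0$. On $\mathcal E$, we have $h-h'=Se_N-b\Omega\theta$. By (3) and (S3),

$$\mathbb E\,T\|h-h'\|^2=\{2+o(1)\}T\varepsilon.$$

Since $T\varepsilon\to\infty$, parts (b) and (c) of Lemma S2 give $\log\{P_h(X)/R_\theta(X)\}=\{1+o_P(1)\}T\varepsilon$.

The kernel $Q^*(\cdot\mid D)$ averages $P_h$ over the Poisson numbers. The ratio $Q^*(X\mid D)/P_h(X)$ has expectation one, so its logarithm is bounded above in probability. This proves (1).

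*Step 2: condition on the detector's data.* We may give the test $\mathcal C$ in place of $D'$. Put $\bar f=\mathbb E(f\mid\mathcal C)$ and $\bar h=\mathbb E(h\mid\mathcal C)$. If $x$ has distinct stems, independence across stems gives

$$\mathbb E\{P_f(x)\mid\mathcal C\}=P_0(x)\prod_t\{1+\bar f(w_t)\}=P_{\bar f}(x),\qquad \mathbb E\{P_h(x)\mid\mathcal C\}=P_{\bar h}(x).\tag{S4}$$

By Lemma S2(a), the conditional laws of human and generated text are within $o(1)$ in total variation of $P_{\bar f}$ and $P_{\bar h}$.

If labeled texts are supplied, the same union bound shows that all stems in all $2n_0+1$ texts are distinct with probability $1-o(1)$. The factorization (S4) then applies to the texts jointly. Given $\mathcal C$, the labeled texts act only as independent randomization, up to $o(1)$ in total variation.

*Step 3: bound the separation.* Up to a negligible error in mean square,

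$$\bar f-\bar h=\Omega\bar\theta.\tag{S5}$$

For $\sigma^2=T\|\bar f-\bar h\|^2$, Lemma S3 gives $\mathbb E\sigma^2\le\Delta^2+o(1)$. Lemma S2(c) then gives $\sigma\le\Delta+o_P(1)$.

*Step 4: bound the power.* Let $L=P_{\bar h}/P_{\bar f}$. For any test $\chi$ and fixed $c>0$,

$$\mathbb E_{\bar h}\chi-c\,\mathbb E_{\bar f}\chi\le1-\mathbb E_{\bar f}\min(L,c).$$

By Lemma S2(b), uniformly over bounded $\sigma$, the right side equals

$$\sup_{0<\alpha'<1}\big[\Phi\{\Phi^{-1}(\alpha')+\sigma\}-c\alpha'\big]+o(1).$$

The supremum is bounded, continuous and nondecreasing in $\sigma$. After averaging over $\mathcal C$, Step 3 allows us to replace $\sigma$ by $\Delta$ in the upper bound. Along any subsequence on which $\Delta$ converges, choose $c$ to be the slope at $\alpha$ of the limiting concave ROC curve. This gives the stated bound. ∎

### S1.4 Proof of Theorem 2

Equation (2) is equivalent to

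$$\frac{s_k}N-b(1-s_k)\lambda_k=\frac\gamma N(1-s_k)g_k.\tag{S6}$$

Define $\mu_G=T\sum_kd_ks_k(1-s_k)g_k=\mu_H-\Delta^2$. By (S6), $\mu_G\le2NT\varepsilon/\gamma$. Both $\mu_G$ and $\mu_H$ are therefore bounded.

*Step 1: separate the scorer's noise.* Summation by parts in (4) shows that, on $\mathcal E$,

$$A(X)=\sum_t(W\tilde f_m)(w_t)=\langle WC,\theta\rangle+\langle WC,e_m\rangle.\tag{S7}$$

For both human and generated text, $X$ is independent of $e_m$ given $\theta$. Conditional on $\theta$ and a typical $X$, the last term in (S7) is asymptotically centered normal. By (S2), (S3) and $\rho_k^2/m=g_k(1-\rho_k)$, its variance is

$$\{1+o(1)\}\,T\sum_kd_k(1-s_k)^2g_k(1-\rho_k)=\Delta^2+o(1),$$

where the last equality uses (6).

*Step 2: human text.* Human text is typical with probability tending to one. Given $X=x\in\mathcal T$, the law of $\theta$ is the prior reweighted by $\prod_t\{1+f(w_t)\}$. The factors concern different stems, and each has mean one because $\Psi$ is odd.

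The variables $(W\theta)(w_t)$ are therefore conditionally independent. Their means are $\langle\phi_t,W\Lambda\phi_t\rangle$ up to negligible errors, and their variances are at most $(1+\delta)\langle\phi_t,W^2\Lambda\phi_t\rangle$. By (S2) and (6), their sum has mean $\mu_H+o(1)$ and variance $o(1)$. Together with Step 1, this gives false-positive probability $\alpha+o(1)$.

It remains to prove that every generator in $\mathcal G_b(\varepsilon)$ satisfies

$$\langle WC,\theta\rangle\le\mu_G+o_P(1)\quad\text{on }\{X\in\mathcal T\}.\tag{S8}$$

*Step 3: alignment with the language requires alignment with the corpus.* Put $U=SC/N$ on $\mathcal T$ and $U=0$ elsewhere. Since the stems are distinct, (S1) gives $\|U\|_\infty\le1/(N\pi_{\min})\ll\delta^2$. By (S2), $N\|U\|^2=O(T\varepsilon)$.

Dividing (S6) by $\lambda_k$ gives

$$\frac{s_k}{N\lambda_k}=\frac\gamma N(1-s_k)\rho_k+b(1-s_k).\tag{S9}$$

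Consequently, by (S2) and Assumption 3,

$$\langle U,\Lambda^{-1}U\rangle\le3\Big(\frac\gamma N\Big)^2T\sum_kd_k(1-s_k)^2g_k\rho_k+6T\varepsilon=o\{(\gamma/N)^2\}.$$

Here we used $\gamma/N\to\infty$. Choose a deterministic $B\ge1$ with $B=o\{(\gamma/N)^2\}$ that bounds $\langle U,\Lambda^{-1}U\rangle+N\|U\|^2$. Set $\eta=B^{-1/2}$.

Let $\varphi_\Lambda$ be the prior density on $\mathcal H_+$, and define

$$L_0=\frac{\varphi_\Lambda(\theta-\eta U)\,P_{\Psi(\theta-\eta U)}(D)}{\varphi_\Lambda(\theta)\,P_{\Psi(\theta)}(D)}.$$

The joint density of $(\theta,D,X)$ is $\varphi_\Lambda(\theta)P_{\Psi(\theta)}(D)Q(X\mid D)$, and $U$ depends only on $X$. Integrating first over $\theta$ and using translation invariance gives $\mathbb EL_0=1$. Thus $\log L_0$ is bounded above in probability.

Let $w_1^D,\dots,w_N^D$ be the windows of $D$, and put

$$y_i=\frac{U(w_i^D)}{1+f(w_i^D)},\qquad Z=\sum_iy_i.$$

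On $\mathcal E$, the count bounds hold for every window simultaneously. Hence $\sum_iy_i^2=\{1+o(1)\}N\|U\|^2$, even though $U$ depends on $D$. Also $\Psi(\theta-\eta U)=\theta-\eta U$ on $\mathcal E$. Therefore

$$\begin{aligned}\log L_0&=\eta\langle U,\Lambda^{-1}\theta\rangle-\frac{\eta^2}2\langle U,\Lambda^{-1}U\rangle+\sum_i\log(1-\eta y_i)\\&=\eta\{\langle U,\Lambda^{-1}\theta\rangle-Z\}+O(1).\end{aligned}$$

Since $1/\eta=o(\gamma/N)$, we obtain

$$\langle U,\Lambda^{-1}\theta\rangle\le Z+o_P(\gamma/N).\tag{S10}$$

*Step 4: alignment with the corpus uses the budget.* Define

$$L_1=\frac{P_{f+U}(D)}{P_f(D)},\qquad L_2=\exp\Big\{-\langle\Omega C,\theta\rangle+\langle C,\Omega\Lambda C\rangle-\frac12\langle C,\Omega^2\Lambda C\rangle\Big\}.$$

For fixed $x\in\mathcal T$, a Gaussian change of mean and independence across stems give

$$\mathbb E_\theta\{P_f(x)L_2\}=P_0(x)\,e^{\langle C,\Omega\Lambda C\rangle}\prod_t\big[1+\mathbb E_\theta\,\Psi(\theta-\Lambda\Omega\phi_t)(w_t)\big].$$

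By (S1), $\|\Lambda\Omega\phi_t\|_\infty\le4\kappa\sum_kd_k\lambda_k\ll\delta^2$. The expectation in the $t$th factor is thus $-\langle\phi_t,\Omega\Lambda\phi_t\rangle$ up to a negligible error. Using $1+z\le e^z$ and (S2), we find

$$\mathbb E_\theta\{P_f(x)L_2\}\le\{1+o(1)\}P_0(x).\tag{S11}$$

Under the actual joint law of $(\theta,D,X)$,

$$\mathbb E\Big[\mathbf 1_{\mathcal T}(X)\,L_1L_2^{\,b}\,\frac{R_\theta(X)}{Q(X\mid D)}\Big]\le\mathbb E_\theta\sum_{x\in\mathcal T}R_\theta(x)L_2^{\,b}\sum_DP_{f+U(x)}(D)\le1+o(1).$$

The inner sum equals one. The last inequality is immediate for $b=0$ and follows from (S11) for $b=1$. Markov's inequality and (1) now imply that, on $\mathcal T$,

$$\log L_1+b\log L_2\le T\varepsilon+o_P(\gamma/N).\tag{S12}$$

*Step 5: combine the inequalities.* On $\mathcal E$,

$$\log L_1=\sum_i\log(1+y_i)=Z-\{1+o(1)\}N\|U\|^2/2.$$

By (S6), $b(1-s_k)\lambda_k\le b(1-s_k)^2\lambda_k+s_k^2/N$. Every quadratic form in (S12) is therefore $O(T\varepsilon)$, and replacing it by its value in (S2) costs $o(\gamma/N)$. Substituting (3) for $\varepsilon$, we obtain on $\mathcal T$

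$$\begin{aligned}Z-b\langle\Omega C,\theta\rangle&\le T\varepsilon+T\sum_kd_k\Big\{\frac{s_k^2}{2N}-b(1-s_k)\lambda_k+\frac b2(1-s_k)^2\lambda_k\Big\}+o_P(\gamma/N)\\&=T\sum_kd_ks_k\Big\{\frac{s_k}N-b(1-s_k)\lambda_k\Big\}+o_P(\gamma/N)\\&=\frac\gamma N\{\mu_G+o_P(1)\}.\end{aligned}$$

On the other hand, (S9) gives

$$\frac\gamma N\langle WC,\theta\rangle=\langle U,\Lambda^{-1}\theta\rangle-b\langle\Omega C,\theta\rangle.$$

These two displays and (S10) prove (S8).

By (5), (S7) and (S8), a generated text is accepted as human only if it is typical and

$$\langle WC,e_m\rangle\ge\Delta^2+\Delta\Phi^{-1}(\alpha)-o_P(1).$$

By Step 1, this has probability at most $1-\Phi\{\Phi^{-1}(\alpha)+\Delta\}+o(1)$. ∎

### S1.5 Proof of Theorem 3

*Step 1: condition on the text.* We have $\mathbb E\bar f=0$, and $\mathbb E\bar h$ is negligible. By independence across stems and (S4), the marginal law of $X$ under either hypothesis is within $o(1)$ of $P_0$. It suffices to compare the scores given $X=x$, uniformly over $x\in\mathcal T$.

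Put $F_t=\sum_k\rho_k(\Pi_k\tilde f_m)(w_t)$. On $\mathcal E$, we have $\ell_K(t)=\log p_0(w_t)+\log(1+F_t)$. Apart from a function of $x$, the score is then $\sum_t\psi_t(F_t)$, where $\psi_t(0)=0$ and the $\psi_t$ are uniformly bi-Lipschitz on $[-\delta,\delta]$. Extend them to $\mathbb R$ with the same property.

By (S4), the $F_t$ are conditionally independent under both hypotheses. Their laws are obtained by reweighting the law of $\mathcal C$ in proportion to $1+\bar f(w_t)$ or $1+\bar h(w_t)$. Expectations below refer to the unweighted law.

*Step 2: normal approximation.* Put $v_t=\sum_kg_k\|\Pi_k\phi_t\|^2$ and $G=\sum_kd_kg_k$, so that $TG\ge\Delta^2$. Since $\rho_k^2(\lambda_k+1/m)=g_k$, Section S1.2 gives

$$\operatorname{Var}F_t=\{1+o(1)\}v_t,\qquad \mathbb EF_t^4=O(v_t^2),$$

up to negligible errors. Moreover, $\sum_tv_t=\{1+o(1)\}TG$ and $\max_tv_t\le4\kappa G=o(TG)$.

A bi-Lipschitz map changes a variance by a bounded factor, and either reweighting changes it by a factor $1+O(\delta)$. By Lyapunov's theorem, both conditional laws of the score are asymptotically normal. Their variances are of order $TG$ and have ratio tending to one.

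*Step 3: compare the means.* By (S5), the means differ by

$$\sum_t\mathbb E\{\psi_t(F_t)\,(\Omega\bar\theta)(w_t)\},$$

up to a negligible error. Write $F_t=F_t'+F_t''$ and $\Omega=\Omega'+\Omega''$, where one prime denotes levels $k\le k_1$ and two primes denote levels $k>k_1$.

The variable $F_t'$ is a function of the retained counts of $(k_1+1)$-token strings. Given $\theta$, these are independent Poisson variables whose means depend only on $E_{k_1}f$. Since $f=\theta$ except with negligible probability, $F_t'$ agrees, with the same exception, with a variable independent of $\Omega''\theta$. As $F_t'$ is also $\mathcal C$-measurable,

$$\mathbb E\{\psi_t(F_t')(\Omega''\bar\theta)(w_t)\}=\mathbb E\{\psi_t(F_t')(\Omega''\theta)(w_t)\}$$

is negligible.

Subtract this term and apply the Lipschitz bound, Cauchy–Schwarz, Lemma S3 and (S2). The difference of the means is at most a constant multiple of

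$$\Big(T\sum_{k>k_1}d_kg_k\Big)^{1/2}\Delta+(TG)^{1/2}\Big\{T\sum_{k\le k_1}d_k(1-s_k)^2g_k\Big\}^{1/2}+o(1).$$

By (7), this is $o\{(TG)^{1/2}\}$. The two conditional distribution functions therefore differ by $o(1)$ uniformly, which proves the theorem. ∎

### S1.6 Proof of Proposition 1

Put $a=1/(1-\beta)>1$. Then $\gamma=d_*^{2a}/m$, $T_*=\gamma/d_*$ and $N\le d_*^a$.

*Step 1: the separation.* At levels with $d_k\asymp d_*$, we have $m\lambda_k\ll1$, $\gamma g_k\asymp1$ and $N\lambda_k=O(1)$. Both $s_k$ and $1-s_k$ are of constant order there.

For $d_k\le d_*$, monotonicity of $g_k$ gives $(1-s_k)^2g_k\le1/(\gamma^2g_k)=O(1/\gamma)$. For $d_k>d_*$, we have $d_kg_k\le md_k^{1-2a}$. Summing these geometric series gives $\Delta^2\asymp Td_*/\gamma=T/T_*$.

*Step 2: the budget.* For $d_k>d_*$, equation (2) gives $s_k\le2(d_*/d_k)^a$. Hence $\sum_kd_ks_k^2\asymp d_*$.

When $b=1$, (S6) bounds $(1-s_k)^2\lambda_k$ by $1/N$, and $\sum_{d_k>d_*}d_k\lambda_k=O(d_*/N)$. Thus $\varepsilon\asymp d_*/N$ for both budgets. If $T\asymp T_*$, then $T\varepsilon\asymp\gamma/N\ge N/m\to\infty$.

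*Step 3: conditions (6) and (7).* Let $k_1$ be the last level with $d_k\le d_*/\log N$. By Step 1, the levels $k\le k_1$ contribute $O(1/\log N)$ to $\Delta^2$. At higher levels, $\rho_k\le(m/N)(\log N)^a\to0$. This proves (6) and the first part of (7).

For the second part, $\sum_{k>k_1}d_kg_k=O\{(\log N)^{2a-1}/T_*\}$. Since $d_{J+1}\ll d_*$, the first level alone satisfies

$$d_{J+1}g_{J+1}\ge\tfrac12\min\big(d_{J+1}^{1-a},\,md_{J+1}^{1-2a}\big)\gg1/T_*.$$

*Step 4: Assumptions 1 and 2.* A fixed positive finite-order chain mixes geometrically, so $\tau=O(\log N)$ suffices. If its transition probabilities lie within a factor $1+\eta$ of $1/V$, then $\kappa$ and $(Vp_{\max})^J$ are at most $N^{O(\eta)}$.

We also have $T_*\ge N^\beta$ and $\sum_kd_k\lambda_k=O(V^{-J(a-1)})\ll1$. The remaining inequalities follow from $T_*^2\ll V^J$ and $V^K\ll m$ once $\eta$ and $c$ are sufficiently small. ∎
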